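# SHARP ERROR BOUNDS FOR SYMMETRIC CONSTRAINT MAPS, WITH APPLICATIONS TO VECTOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ assign to each point of a closed convex set $A\subset\mathbb R^n$ a nonempty closed convex subset of $A$, and suppose that $y\in K(x)$ implies $x\in K(y)$. We prove that if $K$ is Hölder continuous with exponent $\nu\in(0,1]$ and any constant $L$, then the feasible set $P=\{x:x\in K(x)\}$ is nonempty and

$$\operatorname{dist}(x,P)\le(1+L+\dots+L^{n-1})\max\{r,r^{\nu^{n-1}}\},\qquad r=\operatorname{dist}(x,K(x)).$$

For $\nu<1$ the exponent $\nu^{n-1}$ is optimal among bounds depending only on $n,\nu,L$. For $\nu=1$ and large $L$ the best constant is at least $\frac12(L/C_0)^{n-1}$, with $C_0$ absolute. The estimate follows from an exactly optimal bound in terms of a growth function of $K$.

We then treat strongly monotone vector quasi-equilibrium problems whose constraint map is continuous, compact-valued and geometrically regular. For these, the regularized gap function bounds the distance to the solution set at every feasible point, even if the component problems have no common solution. For symmetric maps and Lipschitz data we also obtain, on bounded sets, an error bound at infeasible points and Hölder continuity of the solution mapping. The regularity condition cannot be omitted.

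**Keywords:** *Borsuk–Ulam theorem, error bound, involution, regularized gap function, symmetric constraint map, vector quasi-equilibrium problem.*

## 1. Introduction and preliminaries

In 1969, Nadler extended the contraction principle to set-valued maps. For a set-valued contraction $K$ with constant $L<1$ and fixed point set $P$, his iteration gives

$$\operatorname{dist}(x,P)\le(1+L+L^2+\cdots)\operatorname{dist}(x,K(x)).\tag{1}$$

The map $K(x)=\{x+1\}$ on $\mathbb R$ shows that nothing of this kind holds for $L\ge1$. This matters for quasi-variational inequalities and quasi-equilibrium problems, because $P$ is their feasible set. Their quantitative theory usually requires either that the constraint set moves slowly (see Nesterov and Scrimali (2011)) or that it has a symmetry property (see Aussel *et al.* (2011), Duy *et al.* (2022), Gupta and Mehra (2012)). We show that for a symmetric map with convex values in $\mathbb R^n$, the series in (1) can be stopped after $n$ terms, however large $L$ is.

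In what follows, $A\subset\mathbb R^n$ is nonempty, closed and convex, and $\Gamma$ is a set of parameters in a Euclidean space. The map $K:A\times\Gamma\to2^A$ **always has nonempty closed convex values**. We write $B(x,t)$ for a closed Euclidean ball, $B(t)=B(0,t)$, and $d_H$ for the Hausdorff distance. Put

$$P(\gamma)=\{x\in A:x\in K(x,\gamma)\},\quad r(\gamma,x)=\operatorname{dist}(x,K(x,\gamma)),\quad c_n(L)=1+L+\dots+L^{n-1}.$$

Let $F_i(\gamma,x,y)=H_i(x,y)+\langle T_i(\gamma,x),\kappa(y,x)\rangle$ for $x,y\in A$ and $i=1,\dots,m$. The mixed parametric vector quasi-equilibrium problem $(\mathrm{MPVQEP})_\gamma$ of Duy *et al.* (2022) asks for $x\in P(\gamma)$ such that

$$\max_{1\le i\le m}F_i(\gamma,x,y)\ge0,\quad\forall y\in K(x,\gamma).$$

Its solution set is denoted by $S(\gamma)$. When $K$ has compact values, its regularized gap function is

$$\Omega_\theta(\gamma,x)=\max_{y\in K(x,\gamma)}\Big\{\min_{1\le i\le m}\big(-F_i(\gamma,x,y)\big)-\theta\|x-y\|^2\Big\}.$$

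The hypotheses of that paper imply the following condition, where $\beta>0$ is the sum of the least strong monotonicity moduli of the $H_i$ and of the $T_i$.

**(F)** Each $F_i(\gamma,\cdot,\cdot)$ is continuous, is convex in its last argument, vanishes on the diagonal, and satisfies $F_i(\gamma,x,y)+F_i(\gamma,y,x)\le-\beta\|x-y\|^2$.

For $0<\theta<\beta$, Duy *et al.* obtained

$$\|x-x_0\|\le\sqrt{\frac{\Omega_\theta(\gamma,x)}{\beta-\theta}},\quad\forall x\in K(x_0,\gamma).\tag{2}$$

Here $x_0$ is a common solution of the $m$ scalar problems, and $x\in K(x_0,\gamma)$ is required to imply $x_0\in K(x,\gamma)$. They assume that $P(\gamma)$ and $S(\gamma)$ are nonempty, and they propose the Hölder continuity of $S$ for further study.

The estimate (2) holds only on a set determined by the unknown solution, and the symmetry hypothesis refers to that solution too. We ask what can be proved at all points when the symmetry holds at all points.

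**Definition 1.** For fixed $\gamma$, the map $K=K(\cdot,\gamma)$ is called

(i) *symmetric* if $y\in K(x)$ implies $x\in K(y)$;

(ii) *$(\nu,L)$-Hölder*, where $0<\nu\le1$, if $d_H(K(x),K(y))\le L\|x-y\|^\nu$ for all $x,y\in A$. For $\nu=1$ we say *$L$-Lipschitz*.

Symmetric maps include the following.

(a) Coupled constraints $K(x)=\{y\in A:g(x,y)\le0\}$, where $g(x,y)=g(y,x)$ is continuous and convex in $y$ (see Antipin (2000)).

(b) The map $K(x)=\{y:(y_1,x_2)\in X,\ (x_1,y_2)\in X\}$ of a two-player game with a shared compact convex constraint $X$ (see Rosen (1965)). Here $A$ is the product of the two projections of $X$.

(c) The maps $K(x)=\{\sigma(x)\}$, where $\sigma$ is an *involution*, that is, $\sigma\circ\sigma=\mathrm{id}$. Under (F) we then have $S=P$.

Our main results are an error bound for the feasible set (Theorem 1) and its optimality (Theorem 2). Under an additional regularity condition, Theorem 3 extends (2) to all feasible points, and Theorem 4 treats infeasible points and the dependence on $\gamma$.

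We shall need three classical facts.

**Lemma 1.** (i) (See Michael (1956)) *Let $M$ be a lower semicontinuous map from a compact metric space to the nonempty closed convex subsets of $\mathbb R^n$. Every continuous selection of $M$ on a closed subset extends to a continuous selection on the whole space.*

(ii) (Borsuk–Ulam; see Matoušek (2003)) *For every continuous map $f$ from the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ to $\mathbb R^n$, there is $u$ with $f(u)=f(-u)$.*

(iii) (Isotopy extension; see Hirsch (1976), Chapter 8) *Let $e_t$, $0\le t\le1$, be a smooth family of embeddings of a closed three-dimensional ball into an open set $U\subset\mathbb R^3$. There is a smooth time-dependent vector field $X_t$, supported in a compact subset of $U$, such that $X_t\circ e_t=\partial_te_t$.*

## 2. Global error bounds and stability for $(\mathrm{MPVQEP})_\gamma$

We omit $\gamma$ whenever it is fixed. We begin with the feasible set, and write $\varphi^n$ for the $n$-th iterate of a function $\varphi$.

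**Theorem 1.** *Let $K$ be symmetric and lower semicontinuous, and let $x\in A$. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with*

$$\operatorname{dist}(x,K(z))\le\varphi(\|z-x\|),\quad\forall z\in A.\tag{3}$$

*Then $P\ne\emptyset$ and $\operatorname{dist}(x,P)\le\varphi^n(0)$.*

**Proof.** Fix $\varepsilon>0$. Put $t_{-1}=0$ and $t_k=\varphi(t_{k-1})+\varepsilon$. This sequence is nondecreasing. Regard $\mathbb S^{k-1}$ as the equator of $\mathbb S^k$, and let $\mathbb S^k_+$ be the closed upper hemisphere. For $k=0,\dots,n$ we construct continuous maps $f_k:\mathbb S^k\to A$ such that

$$f_k(-u)\in K(f_k(u))\ \ \forall u\in\mathbb S^k,\qquad f_k(\mathbb S^k)\subset B(x,t_k),\qquad f_k(\mathbb S^k_+)\subset B(x,t_{k-1}).\tag{4}$$

Let $f_0(1)=x$, and let $f_0(-1)$ be the point of $K(x)$ nearest to $x$. Then (4) follows from (3) and symmetry.

Given $f_{k-1}$, extend it to $\mathbb S^k_+$ by

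$$g\big(sv,\sqrt{1-s^2}\big)=x+s(f_{k-1}(v)-x),\qquad v\in\mathbb S^{k-1},\ 0\le s\le1.$$

The map $g$ is continuous and takes values in $A\cap B(x,t_{k-1})$. Set

$$M(u)=K(g(u))\cap B(x,t_k),\qquad u\in\mathbb S^k_+.$$

By (3), the convex set $K(g(u))$ meets the interior of $B(x,t_k)$, so $M(u)$ is the closure of $K(g(u))\cap\operatorname{int}B(x,t_k)$. Intersecting with a fixed open set and taking closures both preserve lower semicontinuity. Hence $M$ is lower semicontinuous.

On the equator, $u\mapsto f_{k-1}(-u)$ is a continuous selection of $M$. By Lemma 1(i), it extends to a continuous selection $h$ on $\mathbb S^k_+$. Define

$$f_k(u)=g(u),\qquad f_k(-u)=h(u),\qquad u\in\mathbb S^k_+.$$

Both formulas give $f_{k-1}$ on the equator, so $f_k$ is well defined and continuous. The first relation in (4) holds on the upper hemisphere by construction and on the lower one by symmetry. The other two are immediate.

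By Lemma 1(ii), $f_n(u)=f_n(-u)$ for some $u$, which we may take in $\mathbb S^n_+$. Then (4) gives $f_n(u)\in P\cap B(x,t_{n-1})$. Finally, $t_{n-1}\to\varphi^n(0)$ as $\varepsilon\to0$. □

**Corollary 1.** *Suppose that $K(\cdot,\gamma)$ is symmetric and $(\nu,L)$-Hölder for each $\gamma\in\Gamma$. Then $P(\gamma)\neq\emptyset$ and*

$$\operatorname{dist}(x,P(\gamma))\le c_n(L)\max\big\{r(\gamma,x),\ r(\gamma,x)^{\nu^{n-1}}\big\},\quad\forall x\in A.\tag{5}$$

*Moreover, if $d_H(K(x,\gamma),K(x,\gamma'))\le\eta$ for all $x\in A$, then*

$$d_H(P(\gamma),P(\gamma'))\le c_n(L)\max\{\eta,\eta^{\nu^{n-1}}\}.$$

**Proof.** With $r=r(\gamma,x)$, condition (3) holds for $\varphi(t)=r+Lt^\nu$. We have $c_k(L)\ge1$ and $c_{k+1}(L)=1+Lc_k(L)$. Induction therefore gives $\varphi^k(0)\le c_k(L)r^{\nu^{k-1}}$ if $r\le1$, and $\varphi^k(0)\le c_k(L)r$ if $r\ge1$. This proves (5).

If $x\in P(\gamma')$, then $r(\gamma,x)\le\eta$. Applying (5) and exchanging $\gamma$ and $\gamma'$ gives the last assertion. □

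Convexity of the values is essential, as $K(x)=\{x-1,x+1\}$ shows. The corollary also produces solutions on unbounded sets.

**Corollary 2.** *Let $K$ be symmetric and Lipschitz, and let $F_i(x,y)=\langle\nabla f_i(x),y-x\rangle$ with $f_i\in C^1(\mathbb R^n)$. Every weak Pareto minimizer of $(f_1,\dots,f_m)$ on $P$ belongs to $S$. In particular, $S\ne\emptyset$ if some $f_i$ is coercive on $A$.*

**Proof.** Let $x$ be such a minimizer, let $y\in K(x)$, and put $z_t=x+t(y-x)$ for $0<t<1$. Since $z_t\in K(x)$, we have $x\in K(z_t)$. The set $K(z_t)$ also contains a point $y_t$ with $\|y_t-y\|\le Lt\|y-x\|$, and hence it contains $x+t(y_t-x)$. Thus $r(z_t)\le Lt^2\|y-x\|$.

By (5), there are points $p_t=x+t(y-x)+O(t^2)$ in $P$. If all $F_i(x,y)$ were negative, then $f_i(p_t)<f_i(x)$ for all $i$ and small $t$, a contradiction. For the last assertion, minimize the coercive function on the nonempty closed set $P$. □

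Next, we prepare the examples that show optimality. Put $\hat z=z/\|z\|$ for $z\neq0$, and $\hat0=0$. We repeatedly use the identity

$$\|a\hat z-a'\hat z'\|^2=(a-a')^2+aa'\|\hat z-\hat z'\|^2,\tag{6}$$

where $a,a'\ge0$ and the coefficient of a zero vector is zero.

For $1\le k\le n$, consider the tube

$$N_k=\{(u,v)\in\mathbb R^k\times\mathbb R^{n-k}:(\|u\|-1)^2+\|v\|^2\le1/25\}\subset B(6/5).$$

Let $J$ change the sign of every coordinate of a vector except the last. Define

$$\tau_k(u,v)=(u-2\hat u,Jv)\quad(k<n),\qquad\tau_n(x)=-x.$$

On $N_k$, the vector $u-2\hat u$ has norm $2-\|u\|$ and direction $-\hat u$, so $\tau_k$ is an involution of $N_k$. By (6), $\|\hat u-\hat u'\|\le\frac54\|u-u'\|$ on $N_k$, so $\tau_k$ is $4$-Lipschitz.

The next lemma bends a ball containing one tube into the following tube. Its constant does not depend on the dimension.

**Lemma 2.** *There is an absolute constant $\Lambda\ge1$ such that, for all $n\ge1$ and $0\le k\le n-1$, some bijection $\Theta_k$ of $\mathbb R^n$ has the following properties:*

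(i) *$\Theta_k$ and $\Theta_k^{-1}$ are $\Lambda$-Lipschitz;*

(ii) *$\Theta_k(x)=x/2$ for $\|x\|\ge5/2$;*

(iii) *$\Theta_k(B(3/2))\subset N_{k+1}$;*

(iv) *$\Theta_k\circ\tau_k=\tau_{k+1}\circ\Theta_k$ on $N_k$, if $k\ge1$.*

**Proof.** We obtain all the $\Theta_k$ from one map of $\mathbb R^3$. Let $D=B(3/2)$ and $U=\operatorname{int}B(5/4)$ in $\mathbb R^3$, and put

$$E(\xi)=\Big(\big(1+\tfrac{\xi_2}{10}\big)\sin\tfrac{\pi\xi_1}2,\ \big(1+\tfrac{\xi_2}{10}\big)\cos\tfrac{\pi\xi_1}2,\ \tfrac{\xi_3}{10}\Big).$$

This is a smooth embedding of $D$ into $U$, with $E(0)=(0,1,0)$ and $E'(0)=\operatorname{diag}(\frac\pi2,\frac1{10},\frac1{10})$. It commutes with the four-element group $\mathcal G$ generated by the sign changes of $\xi_1$ and $\xi_3$.

For a small $\lambda>0$, join $\xi\mapsto\xi/2$ to $E$ in three stages:

- interpolate linearly from $\xi/2$ to $E(0)+\lambda E'(0)\xi$;
- interpolate linearly from this map to $E(\lambda\xi)$;
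- follow $E(s\xi)$ for $\lambda\le s\le1$.

All these maps commute with $\mathcal G$ and embed $D$ in $U$. Indeed, in the first stage they are affine with positive diagonal matrices. In the second, their derivatives divided by $\lambda$ are uniformly close to $E'(0)$ on the convex set $D$.

Apply Lemma 1(iii) to each stage, and replace $X_t$ by $\frac14\sum_{g\in\mathcal G}g\circ X_t\circ g$. The relation $X_t\circ e_t=\partial_te_t$ persists, and the field is now tangent to the planes $\xi_1=0$ and $\xi_3=0$. Composing the three flows gives a diffeomorphism $h$ of $\mathbb R^3$ that is the identity outside $U$ and satisfies $h(\xi/2)=E(\xi)$ on $D$. It preserves both planes and each side of them.

Put $\Theta(\xi)=h(\xi/2)$, and let $\Lambda$ be a common Lipschitz constant of $\Theta$ and $\Theta^{-1}$. For $x=(u,t,w)\in\mathbb R^k\times\mathbb R\times\mathbb R^{n-k-1}$, set

$$\xi=(\|u\|,t,\|w\|),\qquad\zeta=\Theta(\xi),\qquad\Theta_k(x)=(\zeta_1\hat u,\ \zeta_2,\ \zeta_3\hat w).$$

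Since $\Theta$ preserves the two planes and their sides, $0\le\zeta_j\le\Lambda\xi_j$ for $j=1,3$. For two points $x,x'$, identity (6) gives

$$\begin{aligned}\|\Theta_k(x)-\Theta_k(x')\|^2&=\|\zeta-\zeta'\|^2+\zeta_1\zeta_1'\|\hat u-\hat u'\|^2+\zeta_3\zeta_3'\|\hat w-\hat w'\|^2\\&\le\Lambda^2\big(\|\xi-\xi'\|^2+\xi_1\xi_1'\|\hat u-\hat u'\|^2+\xi_3\xi_3'\|\hat w-\hat w'\|^2\big)\\&=\Lambda^2\|x-x'\|^2.\end{aligned}$$

The same construction applied to $\Theta^{-1}$ yields the inverse of $\Theta_k$. This proves (i), and (ii) follows from $\|\xi\|=\|x\|$.

On $B(3/2)$ we have

$$\Theta_k(u,t,w)=\Big(\big(1+\tfrac t{10}\big)\omega(u),\ \tfrac w{10}\Big),\qquad\omega(u)=\Big(\hat u\sin\tfrac{\pi\|u\|}2,\ \cos\tfrac{\pi\|u\|}2\Big)\in\mathbb S^k.$$

This gives (iii). On $N_k$ we have $\omega(u-2\hat u)=-\omega(u)$. Hence both sides of (iv) equal $\big(-(1-\frac t{10})\omega(u),\frac{Jw}{10}\big)$ if $k\le n-2$, and both equal $-(1+\frac t{10})\omega(u)$ if $k=n-1$. □

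**Theorem 2.** *Let $C_0=16\Lambda^4$ and $n\ge1$. In each case below, there are a closed ball $A\subset\mathbb R^n$ centred at $0$ and a continuous involution $\sigma$ of $A$ such that $K=\{\sigma\}$ has the stated properties.*

(a) *Let $\varphi$ be continuous and strictly increasing with $\varphi(0)>0$, and let $\eta>0$. Then* (3) *holds at $x=0$, and*

$$\operatorname{dist}(0,P)\ge\varphi^n(0)-\eta.$$

(b) *Let $L\ge4C_0$. Then $K$ is $L$-Lipschitz, $r(0)\le2$, and*

$$\operatorname{dist}(0,P)\ge(L/C_0)^{n-1}.$$

(c) *Let $0<\nu<1$ and $L>0$, and let $d>0$ be sufficiently small. Then $K$ is $(\nu,L)$-Hölder and, for a constant $s=s(n,\nu,L)>0$,*

$$r(0)\le2sd,\qquad\operatorname{dist}(0,P)\ge s\,d^{\nu^{n-1}}.$$

**Proof.** *Step 1: the involution.* Take any numbers

$$0=a_{-1}<a_0<b_0<a_1<b_1<\dots<a_{n-1}<b_{n-1}.\tag{7}$$

Let $\rho$ be the increasing piecewise linear function with nodes

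$$\rho(0)=0,\qquad\rho(a_k)=\tfrac32\,2^k,\qquad\rho(b_k)=\tfrac52\,2^k\qquad(0\le k\le n-1),$$

continued so that $\rho(t)/t$ is constant for $t\ge b_{n-1}$. Define homeomorphisms of $\mathbb R^n$ by

$$\Phi_0(x)=\rho(\|x\|)\hat x,\qquad\Phi_{k+1}=\Theta_k\circ\Phi_k,\qquad\sigma(x)=\Phi_n^{-1}(-\Phi_n(x)).$$

Then $\sigma$ is an involution whose only fixed point is $\Phi_n^{-1}(0)$. For $0\le k\le n-1$, Lemma 2(ii) and induction give

$$\Phi_k(x)=2^{-k}\Phi_0(x)\ \text{ if }\|x\|\ge a_k,\qquad\Phi_{k+1}(x)=2^{-k-1}\Phi_0(x)\ \text{ if }\|x\|\ge b_k.\tag{8}$$

Passing to complements, we get $\Phi_k(B(a_k))=B(3/2)$ and $\Phi_{k+1}(B(b_k))=B(5/4)$.

Let $\|x\|\le a_k$. We claim that

$$\Phi_{k+1}(x)\in N_{k+1},\qquad\Phi_{k+1}(\sigma(x))=\tau_{k+1}(\Phi_{k+1}(x)).\tag{9}$$

The first relation follows from Lemma 2(iii). For the second, let $\Psi=\Theta_{n-1}\circ\dots\circ\Theta_{k+1}$, the identity if $k=n-1$. Since $\Theta_j(N_j)\subset N_{j+1}$, Lemma 2(iv) gives $\Psi\circ\tau_{k+1}=-\Psi$ on $N_{k+1}$. The injective map $\Psi$ therefore sends both sides of the second relation to $-\Phi_n(x)$, which proves the claim.

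Since $N_{k+1}\subset B(5/4)$ and $0\notin N_n$, (9) implies

$$\sigma(B(a_k))\subset B(b_k)\quad(0\le k\le n-1),\qquad\|\Phi_n^{-1}(0)\|>a_{n-1}.\tag{10}$$

By (8), $\sigma(x)=-x$ for $\|x\|\ge b_{n-1}$. Hence $B(t)$ is invariant for every $t\ge b_{n-1}$.

*Step 2: proof of* (a). Define recursively $b_k=\varphi(a_{k-1})$ and $a_k=b_k-\varepsilon$. As $\varepsilon\to0^+$, both numbers tend to $\varphi^{k+1}(0)$, which is strictly increasing in $k$. For small $\varepsilon$, therefore, (7) holds and $a_{n-1}\ge\varphi^n(0)-\eta$.

Take $A=B(b_{n-1})$. For $z\in A$, let $k\le n-1$ be the largest index with $a_{k-1}\le\|z\|$. Using (10) if $k<n-1$, and the invariance of $A$ if $k=n-1$, we get

$$\|\sigma(z)\|\le b_k=\varphi(a_{k-1})\le\varphi(\|z\|).$$

Together with (10), this proves (a).

*Step 3: Lipschitz estimates.* From now on, let $b_k=2a_k$ and $a_k\ge4a_{k-1}$. Put $M_k=a_k/a_{k-1}$ for $1\le k\le n-1$, and $M_0=M_n=1$. With $a_n=b_n=\infty$, define for $0\le k\le n$

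$$Z_k=\{x:a_{k-1}\le\|x\|\le b_k\},\qquad W_k=\{x:a_{k-1}\le\min(\|x\|,\|\sigma(x)\|)\le a_k\}.$$

The closed sets $W_k$ cover $\mathbb R^n$ and are invariant under $\sigma$. By (10), $W_k\subset Z_k$.

Say that a map $\Phi$ has *distortion* at most $Q$ on a set if all the quotients $\|\Phi(x)-\Phi(y)\|/\|x-y\|$ on that set lie in one interval $[c,Qc]$ with $c>0$.

For $1\le k\le n-1$, the function $2^{-k}\rho$ takes the values $\frac34,\frac54,\frac32,\frac52$ at $a_{k-1},2a_{k-1},a_k,2a_k$. On $[a_{k-1},2a_k]$, its slopes and the quotients $2^{-k}\rho(t)/t$ thus lie in $[1/(4a_k),\,1/a_{k-1}]$. By (6), $\Phi_0$ has distortion at most $4M_k$ on $Z_k$. The same computation gives distortion at most $3/2$ on $Z_0$ and on $Z_n$.

By (8), for $1\le k\le n-1$,

$$\Phi_{k+1}=\Theta_k\circ\Theta_{k-1}\circ(2^{1-k}\Phi_0)\quad\text{on }Z_k.$$

Also $\Phi_1=\Theta_0\circ\Phi_0$. So for every $k<n$, the map $\Phi_{k+1}$ has distortion at most $4\Lambda^4M_k$ on $Z_k$.

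Relations (9) hold throughout $W_k$: apply them to whichever of $x,\sigma(x)$ has the smaller norm, and use that $\tau_{k+1}$ is an involution of $N_{k+1}$. As $\tau_{k+1}$ is $4$-Lipschitz, we obtain

$$\|\sigma(x)-\sigma(y)\|\le C_0M_k\|x-y\|,\quad\forall x,y\in W_k.\tag{11}$$

This also holds for $k=n$, because $\Phi_n=\Theta_{n-1}\circ(2^{1-n}\Phi_0)$ on $Z_n$ and $\Phi_n\circ\sigma=-\Phi_n$.

Every segment can be divided into at most $n+1$ pieces, each having both endpoints in a single $W_k$. To see this, move from the initial point to the last point of the segment in a set $W_k$ containing it. Unless this is the final point, it lies in the closure of the remaining part, and hence in a set not yet used. Repeat with that set.

*Step 4: proof of* (b). Take $a_k=(L/C_0)^k$ for $0\le k\le n-1$, and $A=B(b_{n-1})$. Summing (11) over the pieces of a segment shows that $\sigma$ is $L$-Lipschitz. The other assertions follow from (10).

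*Step 5: proof of* (c). Take $a_k=d^{\nu^k}$ for $0\le k\le n-1$. For small $d$ we have $a_k\ge4a_{k-1}$ and $b_{n-1}\le1$. Let $x,y\in W_k\cap B(1)$ and $t=\|x-y\|$. If $1\le k\le n-1$, then (11) and $\sigma(W_k)\subset B(2a_k)$ give

$$\|\sigma(x)-\sigma(y)\|\le C_0a_k\min\{t/a_{k-1},1\}\le C_0a_k(t/a_{k-1})^\nu=C_0t^\nu.$$

If $k=0$ or $k=n$, the left side is at most $C_0t\le2C_0t^\nu$. So $\sigma$ is $(\nu,2(n+1)C_0)$-Hölder on $B(1)$.

Choose $s$ with $2(n+1)C_0s^{1-\nu}=L$. By (10), the involution $x\mapsto s\sigma(x/s)$ of $A=B(s)$ has the required properties. □

**Remark 1.** For $L\ge4C_0$, the best constant $C$ in $\operatorname{dist}(x,P)\le Cr(x)$ over all symmetric $L$-Lipschitz maps in $\mathbb R^n$ therefore satisfies

$$\tfrac12(L/C_0)^{n-1}\le C\le c_n(L)\le2L^{n-1}.$$

The lower bound applies to solution sets too. In Theorem 2(b), take $m=1$ and $F_1(x,y)=\langle x,y-x\rangle$. Then $S=P$, $r(0)\le2$ and $|\Omega_\theta(0)|\le4\theta$, while $\operatorname{dist}(0,S)$ is exponential in $n$.

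**Remark 2.** For $L<2$ the dimension plays no role, by the midpoint argument that Goebel and Złotkiewicz (1971) used for involutions. Let $K$ be symmetric and $L$-Lipschitz, let $y\in K(x)$ be nearest to $x$, and put $z=(x+y)/2$. Both $x$ and $y$ are within $Lr(x)/2$ of $K(z)$, so $r(z)\le Lr(x)/2$. Iterating gives $\operatorname{dist}(x,P)\le r(x)/(2-L)$.

We now pass from feasible points to solutions. This requires a further condition, which says in particular that a chord of $K(x)$ through $x$ does not change when the base point moves along it.

**Definition 2.** A point $x\in P$ is *regular* if it lies in the relative interior of $K(x)$ and, for every $y\in K(x)\setminus\{x\}$,

$$\dim K(y)=\dim K(x),\qquad K(y)\cap\ell_{xy}=K(x)\cap\ell_{xy},$$

where $\ell_{xy}$ is the line through $x$ and $y$. The map $K$ is *regular* if its regular points are dense in $P$.

**Example 1.** (a) Suppose that $K(y)=K(x)$ whenever $x\in P$ and $y\in K(x)$ (cf. Aussel and Sagratella (2017)). For $x\in P$, all relative interior points of $K(x)$ are regular, so $K$ is regular. This covers constant maps and involutions.

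(b) Suppose that $\operatorname{int}A\neq\emptyset$ and that $K(x)=\{y\in A:Q(x)(y-x)=0\}$ is symmetric, where the matrices $Q(x)$ have constant rank. Let $x\in\operatorname{int}A$ and $y\in K(x)\setminus\{x\}$. Both $K(x)$ and $K(y)$ contain the interior point $x$, so their dimensions agree. Both meet $\ell_{xy}$ in $A\cap\ell_{xy}$. Hence $K$ is regular.

(c) Cartesian products of regular maps are regular, directly from the definition.

**Theorem 3.** *Assume that* (F) *holds, that $0<\theta<\beta$, and that $K$ is regular, compact-valued and continuous for $d_H$. Then for every $x\in P$ there is $x_0\in S$ such that $x_0\in K(x)$, $x\in K(x_0)$ and*

$$\|x-x_0\|\le\sqrt{\frac{\Omega_\theta(x)}{\beta-\theta}}.\tag{12}$$

**Proof.** Let $F=\sum_i\lambda_iF_i$ be any convex combination. We first show that for each $x\in P$ there is $x_0$ with

$$x_0\in K(x),\qquad x,x_0\in K(x_0),\qquad F(x_0,z)\ge0\quad\forall z\in K(x_0).\tag{13}$$

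Such a point belongs to $S$.

Suppose first that $x$ is regular, and put $C=K(x)$. If $C=\{x\}$, take $x_0=x$. Otherwise let $k=\dim C\ge1$. By regularity, $x,y\in K(y)$ for all $y\in C$, and $V(y)=\operatorname{span}(K(y)-y)$ has dimension $k$.

The space $V(y)$ depends continuously on $y\in C$. Indeed, $k+1$ affinely independent points of $K(y)$ have affinely independent projections onto $K(y')$ for $y'$ near $y$, and these projections are continuous in $y'$. A vector bundle over a compact convex set is trivial (see Hirsch (1976), Chapter 4). Thus there are linear isomorphisms $I_y:V(y)\to V(x)$, continuous in $y$, with $I_x$ the identity.

For $y\in C$, let $p(y)$ be the unique minimizer of $F(y,z)+\|z-y\|^2$ over $z\in K(y)$. The map $p$ is continuous, because $F$ and $K$ are. If $p(y)=y$, then convexity gives

$$tF(y,z)+t^2\|z-y\|^2\ge0,\qquad z\in K(y),\ 0<t<1.$$

Dividing by $t$ and letting $t\to0$ shows that $x_0=y$ satisfies (13).

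Assume, for a contradiction, that $v(y)=y-p(y)\in V(y)$ never vanishes on $C$. Let $\partial C$ be the relative boundary of $C$. We claim that

$$(1-s)v(y)+s(y-x)\neq0,\qquad y\in\partial C,\ 0\le s\le1.\tag{14}$$

This is clear for $s=0$ and $s=1$. Equality for some $0<s<1$ would give

$$p(y)=y+\tfrac s{1-s}(y-x)\in K(y)\cap\ell_{xy}\subset C.$$

Then $y$ would lie strictly between the relative interior point $x$ and a point of $C$. This is impossible for $y\in\partial C$.

Consider the following three maps from $\partial C$ to $V(x)\setminus\{0\}$:

$$y\mapsto I_yv(y),\qquad y\mapsto I_y(y-x),\qquad y\mapsto y-x.$$

The first two are homotopic by (14). The last two are homotopic through $I_{y_s}(y-x)$, where $y_s=x+s(y-x)$. This is well defined because $y-x\in V(y_s)$: for $s>0$ we have $x,y_s\in K(y_s)$, and for $s=0$ we have $x,y\in K(x)$.

The first map extends over $C$, so it is null-homotopic. The last is not, since $C-x$ is a compact convex neighbourhood of $0$ in $V(x)$. This contradiction proves (13) at regular points.

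For general $x\in P$, choose regular points $x^j\to x$ and corresponding points $x_0^j\in K(x^j)$. The sequence $(x_0^j)$ is bounded. By the continuity of $K$ and $F$, any of its cluster points satisfies (13).

Finally, fix $x\in P$. The function $-\sum_i\lambda_iF_i(x,y)-\theta\|x-y\|^2$ is continuous, affine in $\lambda$ and concave in $y$, and both variables range over compact convex sets. By the minimax theorem, $\lambda$ can be chosen so that

$$\Omega_\theta(x)=\max_{y\in K(x)}\{-F(x,y)-\theta\|x-y\|^2\}.$$

Take $x_0$ from (13) for this $\lambda$. By (F),

$$\Omega_\theta(x)\ge-F(x,x_0)-\theta\|x-x_0\|^2\ge F(x_0,x)+(\beta-\theta)\|x-x_0\|^2.$$

Since $x\in K(x_0)$, we have $F(x_0,x)\ge0$, and (12) follows. □

Combining the two error bounds, we can treat infeasible points and changes of the parameter.

**Theorem 4.** *Assume that*

(i) (F) *holds for all $\gamma\in\Gamma$ with the same $\beta>\theta>0$, and each $F_i$ is Lipschitz on bounded subsets of $\Gamma\times A\times A$;*

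(ii) *each $K(\cdot,\gamma)$ is symmetric, regular and compact-valued;*

(iii) *$d_H(K(x,\gamma),K(x',\gamma'))\le L\|x-x'\|+L'\|\gamma-\gamma'\|$ on $A\times\Gamma$, for some $L,L'\ge0$.*

*Then $S(\gamma)\neq\emptyset$ for every $\gamma$. For bounded sets $X\subset A$ and $\Gamma_0\subset\Gamma$, there are constants $G,G'$ such that, for $\gamma,\gamma'\in\Gamma_0$,*

$$\operatorname{dist}(x,S(\gamma))\le c_n(L)\,r(\gamma,x)+\sqrt{\frac{\Omega_\theta(\gamma,x)+Gc_n(L)\,r(\gamma,x)}{\beta-\theta}},\quad\forall x\in X,\tag{15}$$

$$\operatorname{dist}(x,S(\gamma))\le G'\|\gamma-\gamma'\|^{1/2},\quad\forall x\in S(\gamma')\cap X.\tag{16}$$

**Proof.** Corollary 1 and Theorem 3 give $S(\gamma)\ne\emptyset$.

By (iii), $r$ has a finite upper bound $r_0$ on $\Gamma_0\times X$. Let $X'=\{z\in A:\operatorname{dist}(z,X)\le c_n(L)r_0\}$. The values of $K$ on $X'\times\Gamma_0$ lie in one bounded set. On $\Gamma_0\times X'$, therefore, $\Omega_\theta$ is the maximum of a Lipschitz function over a set with Lipschitz dependence on $(\gamma,x)$. Hence it is Lipschitz there, with some constant $G$.

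Let $x\in X$. Since $P(\gamma)$ is closed, (5) provides $\bar x\in P(\gamma)\cap X'$ with $\|x-\bar x\|\le c_n(L)r(\gamma,x)$. Then

$$0\le\Omega_\theta(\gamma,\bar x)\le\Omega_\theta(\gamma,x)+Gc_n(L)r(\gamma,x),$$

and Theorem 3 applied at $\bar x$ gives (15).

If also $x\in S(\gamma')$, then $r(\gamma',x)=0$ and $\Omega_\theta(\gamma',x)=0$. Thus $r(\gamma,x)\le L'\|\gamma-\gamma'\|$ and $\Omega_\theta(\gamma,x)\le G\|\gamma-\gamma'\|$. As $\Gamma_0$ is bounded, (15) implies (16). □

**Example 2.** Let $A=\{x\in\mathbb R^3:x_1^2+x_2^2\le1\}$, let $\Gamma=[0,g]$ with $g>0$ arbitrary, and let

$$K(x,\gamma)=\{y\in A:y_3-x_3=\gamma(x_1y_2-x_2y_1)\}.$$

This map is symmetric and compact-valued, and it is regular by Example 1(b). Condition (iii) holds with $L=1+g$ and $L'=1$. Comparing $K(0,\gamma)$ with $K((0,0,1),\gamma)$ and $K((1,0,0),\gamma)$ shows that its Lipschitz constant in $x$ is at least $\max\{1,\gamma\}$, so it is never a contraction. Theorem 4 applies to all criteria satisfying (i).

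For instance, if $m=1$ and $F_1(x,y)=\langle x,y-x\rangle$, then $S(\gamma)$ is the whole $x_3$-axis. The solution provided by Theorem 3 is $x_0=(0,0,x_3)$.

**Example 3.** Regularity cannot be removed from Theorems 3 and 4. Let $A=[-1,1]$, $\Gamma=[0,1]$, $m=1$, $F_1(x,y)=x(y-x)$, $0<\theta<\beta=1$, and

$$K(x,\gamma)=A\cap[x-\gamma,x+\gamma].$$

All the other hypotheses hold. We have $S(0)=A$ and $S(\gamma)=\{0\}$ for $\gamma>0$, so (16) fails. Since $\Omega_\theta(\gamma,1)\le\gamma$, (12) fails at $x=1$ whenever $0<\gamma<1-\theta$.

**Remark 3.** Corollary 1 replaces the condition $L<1$ of Nadler (1969), and of the stability estimate of Lim (1985), by symmetry and convexity in finite dimension.

That a continuous involution of $\mathbb R^n$ has a fixed point is due to Smith (1934, 1941). The idea of building invariant spheres or cycles one dimension at a time is his, and for involutions some bound exponential in $n$ is implicit in it. To our knowledge, the set-valued estimate with exactly $n$ iterations and its optimality are new. The proof of Lemma 2 adapts the disc theorem of Palais (1960), and the alternation of balls and invariant sets recalls the construction of Conner and Floyd (1959).

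Finite dimension is essential for results of this type in normed spaces. The preprint *Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces* (2026) constructs such homeomorphisms for $c_0$ and $\ell_p$, $p\ne2$, and reports one proposed by Hamad for Hilbert space. Transporting the antipodal map by such a homeomorphism gives a Lipschitz involution of the ball without fixed points.

**Remark 4.** Symmetry at all points is stronger than the symmetry at one solution assumed in Duy *et al.* (2022), and regularity is an additional assumption. In return, our hypotheses do not involve a solution, and the nonemptiness of $P(\gamma)$ and $S(\gamma)$ is proved. The component problems need no common solution, and (16) answers their question on Hölder continuity for the class in Theorem 4.

The minimax step in Theorem 3 is known for fixed constraint sets (see Tanabe *et al.* (2024)). The planes in Example 2 are the horizontal planes of the Heisenberg group, where related Minty-type theorems were obtained by Balogh *et al.* (2017).

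## 3. Conclusions

A symmetric Hölder continuous constraint map with nonempty closed convex values in $\mathbb R^n$ has a global error bound for its feasible set, with no smallness or compactness assumption. The underlying bound $\varphi^n(0)$ and the Hölder exponent $\nu^{n-1}$ are optimal. For regular compact-valued maps and strongly monotone Lipschitz data, it leads to error bounds and Hölder stability for the solution set of $(\mathrm{MPVQEP})_\gamma$ on bounded sets.

For Lipschitz maps with large $L$, we have determined the best constant only up to a factor $4C_0^{\,n-1}$. Its exact value remains open, as does the value of $L$ at which dependence on the dimension begins. By Remarks 1 and 2, this threshold lies between $2$ and $4C_0$.
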